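\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{claim}{\sc Claim}
\newtheorem{defin}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newtheorem{ex}{\sc Example}
\newenvironment{proof}{\par{\sc Proof.}\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{definition}{\begin{defin}\rm}{\end{defin}}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\Diamond$\end{rem}}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\Diamond$\end{ex}}
\newcommand{\lea}{\stackrel{+}{<}}
\newcommand{\gea}{\stackrel{+}{>}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Km}{\mathit{Km}}
\newcommand{\eps}{\varepsilon}

\title{Shortest Programs, Bayesianism,\\
and a Logarithmic Fundamental Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

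\begin{abstract}
Vit\'anyi and Li showed that, on data typical for a recursive measure $\mu$,
shortest programs reproduce Bayesian code lengths and the logarithms of the
true conditional probabilities up to an additive term. The known general
bounds on this term are linear in the complexity $K(\mu)$ of the hypothesis.
We reduce it to $(1+o(1))\log K(\mu)$, on all sufficiently long prefixes of a
typical sequence and uniformly in the length of the predicted continuation.
When the hypothesis is drawn from the universal prior, the term has an
essentially doubly exponential tail. Three lower bounds delimit the result.
The term remains linear for two-part codes. It remains linear if the data are
only assumed to be Martin-L\"of random, rather than random relative to the
halting problem. Finally, it cannot be replaced by an absolute constant.

AMS Subject Classification: Primary 68Q30; Secondary 03D32, 62C10.

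Keywords: MDL, Bayes's rule, monotone complexity, universal distribution,
prediction, randomness deficiency
\end{abstract}

\section{Introduction}\label{sect.intro}

A Bayesian who uses the universal prior weighs all programs that account for
the data. An adherent of the minimum description length (MDL) principle keeps
only the shortest one. Vit\'anyi and Li \cite{VL} argued that on typical data
little is lost in this way. The loss they allow, however, is as large as a
complete description of the true hypothesis. Here we show that in the long
run the loss is at most about the logarithm of that amount.

{\bf Compression and Bayes's rule}
The Fundamental Inequality of \cite{VL} equates the shortest description
length with the Bayesian code length, up to the complexities of the
distributions involved. We are concerned with its form for a growing data
sequence $\omega$. Let $\Km$ be monotone complexity, $K$ prefix complexity,
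and $\M$ the universal semimeasure (Appendix~\ref{app.A}). For a recursive
measure $\mu$ let $d=d(\omega|\mu)$ be the randomness deficiency of $\omega$
(Appendix~\ref{app.C}). By Levin's results \cite{Le73}, every prefix $x$ of
$\omega$ satisfies
\begin{equation}\label{eq.old}
-\log\mu(x)-d\;\le\;-\log\M(x)\;\le\;\Km(x)\;\lea\;-\log\mu(x)+K(\mu).
\end{equation}
Throughout, $\lea$, $\gea$ and $O(\cdot)$ hide constants that depend only on
the reference machines. Thus the loss of compression against Bayes's rule,
\[
\Delta(\omega)=\limsup_{n\to\infty}
\bigl(\Km(\omega_{1:n})+\log\M(\omega_{1:n})\bigr),
\]
is at most $K(\mu)+d+O(1)$.

{\bf Prediction}
The prediction theorem of Vit\'anyi and Li \cite[Theorem 8]{VL} says that on a
$\mu$-random sequence $\Km(xy)-\Km(x)$ eventually equals $-\log\mu(y|x)$ up
to a bounded term, for $y$ of fixed length. We measure this term for all
lengths at once:
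\[
\Gamma(\omega|\mu)=\limsup_{n\to\infty}\;\sup_y\;
\bigl|\Km(xy)-\Km(x)+\log\mu(y|x)\bigr|,
\]
where $x=\omega_{1:n}$ and $xy$ ranges over the prefixes of $\omega$. The term
is not made explicit in \cite{VL}. From (\ref{eq.old}) one obtains
$\Gamma\lea K(\mu)+d$. So compression is guaranteed to find the true
conditional probabilities only up to a factor exponential in $K(\mu)$.

{\bf Results}
Let $d'$ be the randomness deficiency relative to the halting problem. Like
$d$, it exceeds $r$ with probability at most $2^{-r}$. Put
$\kappa=K(\mu)+\log(d'+1)+2$. Theorems~\ref{theo.FI} and~\ref{theo.pred} give,
for nonrecursive $\omega$,
\[
\Delta(\omega),\ \Gamma(\omega|\mu)\;\lea\;\log\kappa+2\log\log\kappa .
\]
The exponential factor thus becomes nearly linear. With probability one the
estimate extends to continuations $y$ that do not occur in $\omega$, which is
what one needs in order to choose a prediction. Theorem~\ref{theo.prior}
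gives a version in which $K(\mu)$ does not appear in the bound.

The passage from $d$ to $d'$ discards a null set of sequences, and this is
unavoidable: on Martin-L\"of random sequences the old bound is asymptotically
optimal (Theorem~\ref{theo.ML}). The use of unrestricted programs instead of
two-part codes is unavoidable too (Theorem~\ref{theo.two}).
Theorem~\ref{theo.noconst} shows that no absolute constant can replace the
new bound. We do not know whether the logarithm is the true order of growth.

{\bf Comparison with Related Work}
The closest earlier bound is the estimate $K(\mu)+O(\log(d+2))$ that follows
from Chernov, Hutter and Schmidhuber \cite[Theorem 4]{CHS}, who trace it to
An.~Muchnik and Shen. It is stated for the prediction error of $\M$, and the
argument carries over to $\Gamma$. Our bound is essentially its logarithm.
The same paper replaces $K(\mu)$ by a complexity conditional on the data. That
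refinement helps when $\mu$ can be read off from a prefix, and is not
comparable with ours.

G\'acs \cite{Ga83} proved that $\Km(x)+\log\M(x)$ is unbounded, although it
grows at most very slowly along a priori almost all sequences. Day \cite{Day}
raised the worst-case lower bound to order $\log\log l(x)$. These bounds
depend on the length $l(x)$ and do not estimate the finite number
$\Delta(\omega)$.

Hutter \cite{Hu06} showed that predictions by $\Km$ need not converge to the
true probabilities. The assertion in \cite{VL} that those of $\M$ converge on
all Martin-L\"of random sequences also fails in general \cite{HM,LH}; we do
not use it. Prediction by the model that a two-part code selects is studied
in \cite{PH,Mi,LMTY}. That work bounds cumulative errors of the selected
models, rather than differences of program lengths. Poland and Hutter
\cite{PH} note that two-part code length, $\Km$ and $-\log\M$ cannot all
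coincide. Theorem~\ref{theo.two} determines the worst-case distance between
the first two on typical data.

Several of our tools are borrowed. Lemma~\ref{lem.code} combines arithmetic
coding with the allocation that realizes a semimeasure by a machine
\cite{ZL,SUV}. That the halting problem can be had for free in the limit is a
theme of \cite{BMSV}. Lemma~\ref{lem.amalg} combines amalgamation of programs,
familiar from inductive inference \cite{FW}, with the telescoping of Hellinger
affinities used in \cite{Vo87,HM,LMTY}. Claim~\ref{claim.trial} is a variant of
G\'acs's allocation game \cite{Ga83,SUV}; the reserved intervals and the
increasing scales are his.

\section{Ideal MDL for Sequences}\label{sect.ideal}

The term $K(\mu)$ in (\ref{eq.old}) pays for naming $\mu$ at the start of the
program. To avoid this cost we merge many hypotheses into one partial
predictor that is proportional to $\M$ on most of their typical sequences. A
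program then has to name only the exponent of the factor of proportionality.
The merged predictor is found with the halting problem $0'$ as an oracle, so
we first show how to dispense with the oracle.

\begin{definition}
A {\em predictor} is a partial recursive function with prefix-closed domain
that assigns to $x$ positive rationals $\nu(0|x),\nu(1|x)$ with sum one. We
write $\nu(x)$ for the product of these probabilities along $x$, when all of
them are defined. Let $\pi_1,\pi_2,\ldots$ be the standard enumeration of
predictors (Appendix~\ref{app.B}), and let $w_e=2^{-K(e)}$.
\end{definition}

Intervals are half-open and have rational endpoints, and $|\cdot|$ denotes
Lebesgue measure. A {\em packet} is a pair $(x,I)$ of a string and an interval
$I\subseteq[0,1)$. Suppose an algorithm with parameter $i$ enumerates packets
so that incomparable strings receive disjoint intervals. Then each of these
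packets satisfies (Appendix~\ref{app.A})
\begin{equation}\label{eq.packet}
\Km(x)\lea-\log|I|+K(i).
\end{equation}

\subsection{Shortest Programs and the Reuse of Code Space}

\begin{lemma}\label{lem.code}
Let $\nu_1,\nu_2,\ldots$ be a fixed sequence of predictors whose indices can be
computed with oracle $0'$. Let $k$ be an integer, let $\nu_m$ be defined along
$\omega$, and let $\nu_m(\omega_{1:n})\to0$. Then for all sufficiently long
prefixes $x$ of $\omega$,
\[
\M(x)>2^k\nu_m(x)\quad\mbox{implies}\quad
\Km(x)\lea-\log\nu_m(x)-k+K(m,k).
\]
\end{lemma}

\begin{proof}
We describe an algorithm with parameter $(m,k)$. Each point of $[0,1)$ has a
{\em position}, a string that is initially empty and can only be extended.
Let $C(y)$ be the set of points whose position has $y$ as a prefix. At any
time finitely many of these sets are nonempty, and each is a finite union of
intervals. We enumerate the packet $(y,I)$ whenever $I\subseteq C(y)$. We
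maintain the invariant
\begin{equation}\label{eq.inv}
|C(y)|\le\M(y)\quad\mbox{for all }y .
\end{equation}

By the limit lemma we can compute a sequence of guesses that is eventually
constant and equal to an index of $\nu_m$. An {\em epoch} is a maximal period
during which the guess is unchanged. At the start of an epoch, with guess
$\nu$, choose $N$ greater than the length of every position. Assign to the
empty string the interval $[0,2^k)$, and subdivide it as in arithmetic coding,
so that $x$ receives an interval $J(x)$ of length $2^k\nu(x)$ whenever
$\nu(x)$ is defined.

During the epoch we enumerate the strings $x$ with $l(x)\ge N$ and
$\M(x)>2^k\nu(x)$, and process them one at a time. Let $W$ be the union of the
intervals $J(x)$ processed so far in this epoch. We keep an injective map
$f:W\to[0,1)$ that is a translation on each of finitely many intervals. Its
range is the set of points whose position has length at least $N$. The
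position of $f(v)$ is the longest processed $x$ with $v\in J(x)$.

To process $x$, let $z=x_{1:N}$ and $u=|J(x)\setminus W|$. Take a finite union
of intervals of measure $u$ from the points positioned at proper prefixes of
$z$, {\em using longer prefixes first}. Extend $f$ by mapping
$J(x)\setminus W$ onto these points. Then move to $x$ each point of $f(J(x))$
whose position is a proper prefix of $x$.

We check that this is possible and preserves (\ref{eq.inv}). If $l(y)\ge N$,
then the new value of $|C(y)|$ is to be $\sum 2^k\nu(x')$, summed over the
minimal processed strings $x'$ that have $y$ as a prefix. This is at most
$\sum\M(x')\le\M(y)$. In particular, before the step
$|C(z)|+u\le\M(z)$. Let $y'$ range over the strings obtained by flipping the
last bit of a nonempty prefix of $z$. The points available have measure
\[
1-|C(z)|-\sum_{y'}|C(y')|\;\ge\;1-\M(z)+u-\sum_{y'}\M(y')\;\ge\;u .
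\]
If $l(y)<N$, then $C(y)$ grows only if $y$ is a prefix of $z$ and no point
remains at any proper prefix of $z$ of length at least $l(y)$. In that case,
after the step, $C(y)$ is the union of $C(z)$ and the sets $C(y')$ with $y'$
extending $y$. Hence (\ref{eq.inv}) holds for $y$ as well.

Now consider the last epoch. If no prefix of $\omega$ is processed in it, the
lemma holds vacuously. Otherwise let $x_0$ be such a prefix. Once $x_0$ is
processed, $f$ is fixed on $J(x_0)$ and has finitely many break points there.
For all sufficiently long prefixes $x$ of $\omega$, the interval $J(x)$
contains at most one of them. If also $\M(x)>2^k\nu_m(x)$, then $x$ is
eventually processed, and $C(x)\supseteq f(J(x))$ contains an interval of
length $2^{k-1}\nu_m(x)$. Apply (\ref{eq.packet}).
\end{proof}

\subsection{One Predictor for Many Hypotheses}

For total $\pi_e$ put $d_e(x)=\log(\M(x)/\pi_e(x))$ and
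\[
B_e(\omega)=\sup_{n\le n'}\bigl(d_e(\omega_{1:n})-d_e(\omega_{1:n'})\bigr).
\]

\begin{lemma}\label{lem.amalg}
There are predictors $\nu_m$ whose indices can be computed with oracle $0'$,
and for total $\pi_e$ there are sets $V_{m,e}$ of infinite sequences,
effectively open relative to $0'$ uniformly in $m$ and $e$, such that:

{\rm (i)} $\sum_e w_e\,\pi_e(V_{m,e})\le2^{-m}$, summed over the total $\pi_e$.

{\rm (ii)} If $\omega\notin V_{m,e}$, then $\nu_m$ is defined along $\omega$,
and all sufficiently long prefixes $x$ of $\omega$ satisfy
\[
\left|\log\frac{\M(x)}{\nu_m(x)}\right|\lea\min\{m,B_e(\omega)\}.
\]
\end{lemma}

\begin{proof}
Let $\eps=2^{-m-4}$. Fix an integer $c_1$ with
$\sum_e w_e\pi_e(x)\le c_1\M(x)$ for all $x$, where undefined terms count as
zero. With oracle $0'$ one can compute any finite enumerable real to any
precision, and hence find a stage at which its enumeration is complete up to a
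prescribed error. We use this three times.

First, find a finite set $E$ with $\sum_{e\notin E}w_e\le\eps$.

Second, for $e\in E$ and integers $k\ge0$, consider the enumerable set
$O_{e,k}=\{x:\M(x)>2^k\pi_e(x)\}$. The union of the arithmetic coding
intervals of its members, taken with respect to $\pi_e$, has measure at most
$2^{-k}$. Find finite sets $F_{e,k}\subseteq O_{e,k}$, almost all empty, such
that replacing each $O_{e,k}$ by $F_{e,k}$ lowers the sum of all these
measures by at most $\eps$.

Third, for $e,e'\in E$ define
\[
h_{e,e'}(x)=1-\sum_{b\in\{0,1\}}\sqrt{\pi_e(b|x)\pi_{e'}(b|x)},\qquad
D_{e,e'}(x)=\sqrt{\pi_e(x)\pi_{e'}(x)}\;h_{e,e'}(x),
\]
with $D_{e,e'}(x)=0$ if either predictor is undefined at $x$. Then
$D_{e,e'}\ge0$. Where both predictors are defined, $D_{e,e'}(x)$ is the value
of $\sqrt{\pi_e\pi_{e'}}$ at $x$ minus its values at $x0$ and $x1$. Hence
$\sum_xD_{e,e'}(x)\le1$. Find $N$, greater than the length of every member of
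every $F_{e,k}$, such that
\begin{equation}\label{eq.tail}
\sum_{e,e'\in E}\;\sum_{l(x)\ge N}D_{e,e'}(x)\le\frac{\eps^2}{12c_1}.
\end{equation}

We now define $\nu=\nu_m$. The sum of $\M(z)$ over $l(z)=N$ lies between a
positive absolute constant and one. So with the oracle we can choose positive
rationals $\nu(z)$ with sum one and $\M(z)/2\le\nu(z)=O(\M(z))$. This
determines $\nu$ up to length $N$, and
\begin{equation}\label{eq.dom}
\sum_e w_e\pi_e(z)\le2c_1\nu(z).
\end{equation}
If $l(x)\ge N$ and $\nu(x)$ is defined, search for an $e'\in E$ such that
$\pi_{e'}(\cdot|x)$ is defined and $\pi_{e'}(x)\ge\eps\nu(x)$. For the first
one found, put $\nu(\cdot|x)=\pi_{e'}(\cdot|x)$. The search needs no oracle, so
$\nu$ is a predictor.

Let $e\in E$ with $\pi_e$ total, and let $l(z)=N$ with
$\pi_e(z)\ge4\eps\nu(z)$. For extensions $x$ of $z$ put
\[
L(x)=\frac{\nu(x)/\nu(z)}{\pi_e(x)/\pi_e(z)} .
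\]
Let $S$ be the set of those $x$ for which $L$ is defined and lies in
$[\frac14,4]$ on the entire path from $z$ to $x$. For $x\in S$ we have
$\pi_e(x)\ge\eps\nu(x)$, so the search at $x$ succeeds. Let $X_{e,z}$ consist
of the one-bit extensions of members of $S$ that are not in $S$.

\begin{claim}\label{claim.exit}
$\displaystyle w_e\sum_{x\in X_{e,z}}\pi_e(x)\le
8\sqrt{2c_1/\eps}\;\sum_{e'\in E}\sum_{y}D_{e,e'}(zy)$.
\end{claim}

\begin{proof}
Put $g=\sqrt{\nu\pi_e}$. If $x\in S$ and the search at $x$ finds $e'$, then
\[
g(x)-g(x0)-g(x1)=g(x)h_{e,e'}(x)\le\eps^{-1/2}D_{e,e'}(x).
\]
For $n\ge N$ let $T_n$ consist of the members of $S$ of length $n$ and the
members of $X_{e,z}$ of length at most $n$. Both $\nu(x)/\nu(z)$ and
$\pi_e(x)/\pi_e(z)$ sum to one over $T_n$. Therefore
\begin{align*}
\sum_{x\in T_n}\frac{\pi_e(x)}{\pi_e(z)}\bigl(1-\sqrt{L(x)}\bigr)^2
&=\frac{2}{g(z)}\Bigl(g(z)-\sum_{x\in T_n}g(x)\Bigr)\\
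&=\frac{2}{g(z)}\sum_{x\in S,\ l(x)<n}\bigl(g(x)-g(x0)-g(x1)\bigr).
\end{align*}
On $X_{e,z}$ we have $(1-\sqrt L)^2\ge\frac14$. By (\ref{eq.dom}),
$w_e\pi_e(z)/g(z)\le\sqrt{2c_1}$. Let $n\to\infty$.
\end{proof}

Put $\omega$ into $V_{m,e}$ if one of the following holds, where
$z=\omega_{1:N}$:
\begin{enumerate}
\item[(a)] $e\notin E$, or $\pi_e(z)<4\eps\nu(z)$;
\item[(b)] (a) fails and $\omega$ has a prefix in $X_{e,z}$;
\item[(c)] $e\in E$ and, for some $k$, $\omega$ has a prefix in $O_{e,k}$ but
none in $F_{e,k}$;
\item[(d)] some prefix $x$ with $l(x)\ge N$ has $\M(x)>8c_1\nu(x)/\eps$ or
$\M(x)<\eps\nu(x)/c_1$.
\end{enumerate}
These conditions are effectively open relative to $0'$. In the sum in (i),
condition (a) contributes at most $5\eps$, and (c) at most $\eps$. By
Claim~\ref{claim.exit} and (\ref{eq.tail}), (b) contributes at most $\eps$.

For (d), restrict each total $\pi_e$ to the sequences that satisfy neither (a)
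nor (b), and let $\xi$ be the sum of these restrictions with weights $w_e$.
For $l(x)\ge N$ we have $\xi(x)\le c_1\M(x)$. From $L\ge\frac14$ and
(\ref{eq.dom}) we also have $\xi(x)\le8c_1\nu(x)$. So a string of the first
kind in (d) has $\xi(x)\le\eps\M(x)$, and one of the second kind has
$\xi(x)\le\eps\nu(x)$. Summing over the minimal strings of each kind gives at
most $2\eps$. The total is at most $9\eps$, which proves (i).

Let $\omega\notin V_{m,e}$ and let $x$ be a prefix with $l(x)\ge N$. Then
$x\in S$, so $\nu$ is defined at $x$. The failure of (d) gives the bound $m$
in (ii). For the other bound, note that
\[
\log\frac{\M(x)}{\nu(x)}
=d_e(x)-d_e(z)-\log L(x)+\log\frac{\M(z)}{\nu(z)}
=d_e(x)-d_e(z)+O(1).
\]
By definition $d_e(x)-d_e(z)\ge-B_e(\omega)$. Since (c) fails and $d_e$
vanishes on the empty string, some prefix $z'$ of $z$ has
$d_e(z')\ge d_e(x)-1$. Hence $d_e(x)-d_e(z)\le B_e(\omega)+1$.
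\end{proof}

\begin{corollary}\label{cor.level}
If $\omega$ is nonrecursive and $\omega\notin V_{m,e}$, then
\[
\Delta(\omega)\lea\max\bigl\{K(m,k):|k|\le\min\{m,B_e(\omega)\}+O(1)\bigr\}.
\]
\end{corollary}

\begin{proof}
Since $\omega$ is nonrecursive, $\M(\omega_{1:n})\to0$. By
Lemma~\ref{lem.amalg}(ii), $\nu_m(\omega_{1:n})\to0$ as well. For each long
prefix $x$ choose $k$ with $2^k\nu_m(x)<\M(x)\le2^{k+1}\nu_m(x)$. Only the
finitely many stated values of $k$ occur. Apply Lemma~\ref{lem.code} to each
of them.
\end{proof}

\subsection{The Fundamental Inequality with Logarithmic Error}

\begin{theorem}[Logarithmic Fundamental Inequality]\label{theo.FI}
There is a constant $c$ with the following property. Let $\mu$ be a recursive
measure and let $d'=d'(\omega|\mu)$ be finite. Put
\[
\kappa=K(\mu)+\log(d'+1)+2,\qquad\beta=\log\kappa+2\log\log\kappa+c .
\]
If $\omega$ is nonrecursive, then all sufficiently long prefixes $x$ of
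$\omega$ satisfy
\[
\Km(x)-\beta\;\le\;-\log\M(x)\;\le\;\Km(x).
\]
\end{theorem}

\begin{proof}
The right inequality holds by definition. Choose a total $\pi_e$ with
$\mu\le4\pi_e$ and $K(e)\lea K(\mu)$ (Appendix~\ref{app.B}).

By Lemma~\ref{lem.amalg}(i), the restriction of $2^{m-K(e)}\pi_e$ to $V_{m,e}$
is a semimeasure. It is enumerable relative to $0'$, uniformly in $m$ and $e$.
If $\omega\in V_{m,e}$, then on long prefixes of $\omega$ it equals
$2^{m-K(e)}\pi_e$. In that case, by the universality of $\M'$,
\[
d'\gea m-2K(e)-K(m).
\]
Take $t=\lceil\log\kappa\rceil+c_2$ and $m=2^{2^t}$. For a large enough
absolute constant $c_2$ the last inequality is false. So
$\omega\notin V_{m,e}$.

For every prefix $x$ of $\omega$ we have $-K(e)\lea d_e(x)\lea d'$. By
(\ref{eq.CHS}) in Appendix~\ref{app.C}, it follows that
$B_e(\omega)=O(\kappa)=O(2^t)$. An integer $k$ with $|k|=O(2^t)$ can be
described in $t+O(1)$ bits given $t$. Hence $K(m,k)\lea t+K(t)\lea t+2\log t$,
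and Corollary~\ref{cor.level} finishes the proof.
\end{proof}

\begin{remark}
Write $D=\omega_{1:n}$ and $\Pr(D|H)=\mu(D)$. The ratio $\M(D)/\mu(D)$ has a
positive finite limit $Q$ (Appendix~\ref{app.C}). One may view $Q$ as the
prior weight of $H$ together with all explanations that these data never
distinguish from $H$. The theorem then takes the shape of the inequality in
\cite{VL}:
\[
\Km(D)-\beta-o(1)\le-\log\Pr(D|H)-\log Q\le\Km(D)+o(1).
\]
The proof gives no effective bound on how long $D$ must be.
\end{remark}

\begin{example}
Let $K(\mu)=10^6$. Then (\ref{eq.old}) allows a loss of a million bits. With
probability at least $1-2^{-1000}$ we have $\kappa\le2^{20}$, and then
$\beta<29+c$.
\end{example}

\subsection{Ideal MDL and the Universal Prior}

Suppose the hypothesis is itself drawn with weight $2^{-K(\mu)}$. The
hypotheses with $K(\mu)>t$ have total weight at least of order $1/t^2$, so
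(\ref{eq.old}) gives no better tail bound than that for the loss. The true
tail is far smaller.

\begin{theorem}\label{theo.prior}
There is a constant $c$ such that, for all integers $t\ge1$,
\[
\sum_\mu2^{-K(\mu)}\,
\mu\{\omega\mbox{ \rm nonrecursive}:\Delta(\omega)>t+K(t)+c\}\;\le\;2^{-2^t},
\]
where $\mu$ ranges over all recursive measures.
\end{theorem}

\begin{proof}
By Appendix~\ref{app.B}, $2^{-K(\mu)}\mu\le2^{c_3}w_e\pi_e$ for an absolute
integer $c_3$, with distinct total $\pi_e$ indexed for distinct $\mu$. Take
$m=2^t+c_3$. For $|k|\le m+O(1)$ we have $K(m,k)\lea t+K(t)$. Apply
Corollary~\ref{cor.level} and Lemma~\ref{lem.amalg}(i).
\end{proof}

\subsection{Two-Part Codes}

The programs of Theorem~\ref{theo.FI} do not begin by naming a hypothesis.
This is essential. Let
$K_2(x)=\min_{\mu'}\{K(\mu')-\log\mu'(x)\}$, the minimum being over all
recursive measures. By (\ref{eq.old}), $K_2(x)-\Km(x)\le K(\mu)+d$ on the
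prefixes of $\omega$. This bound is asymptotically attained.

\begin{theorem}\label{theo.two}
For every $m$ there is a recursive measure $\mu$ with $K(\mu)\lea m+K(m)$ such
that, with $\mu$-probability at least $\frac34$, all sufficiently long
prefixes $x$ of $\omega$ satisfy $K_2(x)-\Km(x)\gea m-K(m)$.
\end{theorem}

\begin{proof}
Let $\ell=m+4$. We define a random process that prints blocks of $2\ell$ bits.
Let $\rho(x)$ be the probability that its output begins with $x$. For a
possible output $x$ this is $2^{-r}$, where $r$ is the number of coin flips
used to print it. By (\ref{eq.packet}),
\begin{equation}\label{eq.rho}
\Km(x)\lea-\log\rho(x)+K(m).
\end{equation}
Say that $e$ is {\em strong} at $x$ if $w_e\pi_e(x)>2^{-m}\rho(x)$. The
probability that $e$ is ever strong is at most $2^mw_e$. The {\em query}
$(e,x)$ is the computation of $\pi_e(x0^\ell u)$ for all $u$ of length $\ell$.

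Suppose $x$ has been printed when block $s$ begins. The {\em target} of the
block is the least $e\le s$, if there is one, such that
\begin{enumerate}
\item[(a)] $s$ steps of enumeration show that $e$ is strong at a prefix of $x$;
\item[(b)] $e$ has not been hit so far; and
\item[(c)] for each earlier block with target $e$, beginning at $x'$ say, the
query $(e,x')$ halts within $s$ steps.
\end{enumerate}
The process prints $\ell$ coin flips. If they are all zero and there is a
target $e$, then $e$ is {\em hit}: the process runs the query $(e,x)$ and, if
it halts, prints the first $u$ that minimizes $\pi_e(x0^\ell u)$. If there is
no hit, the process prints $\ell$ further coin flips.

Almost surely each index is a target only finitely often, and only finitely
many indices are ever strong. Consider an infinite output with these
properties. Every total $\pi_e$ that is ever strong on it is hit. Otherwise
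$e$ would satisfy (a)--(c) in all late blocks, although no index up to $e$ is
a target in them.

The strings $x0^\ell$ at which a given $e$ is hit are pairwise incomparable.
So their chosen extensions $x0^\ell u$ have total $\pi_e$-probability at most
$2^{-\ell}$. Hence the probability that some $e$ is strong at or after the end
of the block in which it was hit is at most
$\sum_e2^mw_e2^{-\ell}\le\frac1{16}$. Outside this event and a null set, all
long prefixes $x$ of an infinite output satisfy
$w_e\pi_e(x)\le2^{-m}\rho(x)$ for all total $\pi_e$. By Appendix~\ref{app.B}
this gives
\begin{equation}\label{eq.K2}
K_2(x)\gea-\log\rho(x)+m .
\end{equation}

It remains to make the process total. The expected number $H$ of hits is an
enumerable real with $H\le2^m$. Given $m$ and the integer
$\lceil16H\rceil-1$, we can find $\tau$ such that the expected number of hits
after block $\tau$ is at most $\frac1{16}$. Thus $K(m,\tau)\lea m+K(m)$. Call
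a query {\em slow} if it does not halt within $\tau$ steps.

Fix $e$, and consider the strings $x$ at which one of the first $\tau$ blocks
begins with target $e$ and with $(e,x)$ slow. By (c) they are pairwise
incomparable, so by (a) their total probability is at most $2^mw_e$. Hence a
hit with a slow query occurs in the first $\tau$ blocks with probability at
most $2^{m-\ell}=\frac1{16}$, and anywhere with probability at most $\frac18$.

Modify the process so that, after a hit with a slow query, it prints coin
flips forever. Its output distribution $\mu$ is a recursive measure with
$K(\mu)\lea m+K(m)$. With probability at least $1-\frac3{16}$ the two
processes print the same infinite sequence and (\ref{eq.K2}) holds on its long
prefixes. Compare this with (\ref{eq.rho}).
\end{proof}

\section{Prediction by Shortest Programs}\label{sect.predict}

Put $\varphi(x)=\Km(x)+\log\mu(x)$. The error in predicting $y$ from $x$ is
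$\varphi(xy)-\varphi(x)$. On a $\mu$-random sequence $\varphi$ is bounded, and
\[
\Gamma(\omega|\mu)=\limsup_n\varphi(\omega_{1:n})-\liminf_n\varphi(\omega_{1:n}).
\]

\begin{theorem}\label{theo.pred}
Let $\mu$ be a recursive measure, and let $\beta$ be as in
Theorem~\ref{theo.FI}.

{\rm (i)} Every $\omega$ with $d'(\omega|\mu)<\infty$ satisfies
$\Gamma(\omega|\mu)\le\beta$.

{\rm (ii)} For $\mu$-almost every $\omega$ there are numbers $\delta_n\to0$
such that, for $x=\omega_{1:n}$ with $n$ large and for {\em all} strings $y$,
\[
2^{-\beta-1}\bigl(\mu(y|x)-\delta_n\bigr)\le2^{\Km(x)-\Km(xy)}
\le2^{\beta+1}\bigl(\mu(y|x)+\delta_n\bigr).
\]
\end{theorem}

\begin{proof}
(i) We have $\varphi=(\Km+\log\M)-\log(\M/\mu)$, and the last term converges
along $\omega$ (Appendix~\ref{app.C}). For nonrecursive $\omega$ apply
Theorem~\ref{theo.FI}. For recursive $\omega$, the sequence $\Km(\omega_{1:n})$
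is nondecreasing and bounded. By (\ref{eq.old}), $\mu(\omega_{1:n})$ then
decreases to a positive limit, so $\Gamma=0$.

(ii) For rationals $r<r'$ and an integer $N$, let $Y$ be the set of sequences
on all of whose prefixes of length at least $N$ we have $r\le\varphi\le r'$.
There are countably many such sets. By (i) and L\'evy's zero-one law, almost
every $\omega$ lies in one with $r'-r\le\beta+1$ and
$\eta_n:=1-\mu(Y|\omega_{1:n})\to0$.

Let $n\ge N$. If $\mu(y|x)>\eta_n$, then $xy$ has an extension in $Y$. So
$\varphi(x)$ and $\varphi(xy)$ both lie in $[r,r']$, and both inequalities
hold even without $\delta_n$.

If $\mu(y|x)\le\eta_n$, then the left inequality holds whenever
$\delta_n\ge\eta_n$. Moreover,
\[
2^{\Km(x)-\Km(xy)}\le2^{\Km(x)}\M(x)\cdot\M(y|x).
\]
The first factor is bounded along $\omega$ by (\ref{eq.old}). The second is at
most $\eta_n+o(1)$, uniformly in such $y$, by (\ref{eq.BD}) in
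Appendix~\ref{app.C}. This gives the right inequality.
\end{proof}

\begin{corollary}[Choosing a Prediction by Compression]
For $\mu$-almost every $\omega$, every length $\ell$, and all sufficiently
long prefixes $x$ of $\omega$, each $y$ of length $\ell$ that minimizes
$\Km(xy)$ satisfies
\[
\mu(y|x)\ge2^{-\beta-1}\max_{l(y')=\ell}\mu(y'|x).
\]
\end{corollary}

\begin{proof}
Keep the notation of the last proof, and let $y'$ attain the maximum. For
large $n$ we have $\mu(y'|x)\ge2^{-\ell}>\eta_n$. Hence
$\Km(xy)\le\Km(xy')\le\Km(x)+\ell+\beta+1$. For large $n$ this rules out
$\mu(y|x)\le\eta_n$. So $\varphi(xy)$ and $\varphi(xy')$ both lie in $[r,r']$,
and the claim follows from $\Km(xy)\le\Km(xy')$.
\end{proof}

\subsection{Martin-L\"of Randomness Does Not Suffice}

The next theorem shows that $d'$ cannot be replaced by $d$. If only
Martin-L\"of randomness is assumed, as in \cite{VL}, then the bound $K(\mu)$ on
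$\Gamma$ is optimal up to a logarithmic term.

\begin{theorem}\label{theo.ML}
For every $m$ there are a recursive measure $\mu$ and a sequence $\omega$ with
$K(\mu)\lea m+K(m)$, $d(\omega|\mu)\le3$, and $\Gamma(\omega|\mu)\gea m-K(m)$.
\end{theorem}

\begin{proof}
Let $b=m+3$. The {\em sons} of $x$ are $x00$ and $x01$. Its {\em exits} are the
strings $x1^i0$ with $i\ge1$. We enumerate packets in phases. The position of
a point of $[0,1)$ is the string of the latest packet that contains it.
Positions will only be extended, so (\ref{eq.packet}) applies with parameter
$m$.

A phase starts from finitely many packets with pairwise incomparable strings
and disjoint intervals of total length $a\ge\frac12$. The first phase starts
from the empty string and $[0,1)$. The {\em nodes} of a phase are its initial
strings and their iterated sons. Give each node $x$ an interval $I(x)$ by
dividing the interval of a node equally between its sons. The measure of the
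phase is defined by $\mu(x)=|I(x)|/a$ on nodes.

The procedure ${\it Visit}_j(x)$ enumerates the packet $(x,I(x))$ and puts the
sons of $x$ into a queue. As long as the nodes in the queue have total measure
above $2^{-j-3}\mu(x)$, it removes the first node $w$ and calls
${\it Visit}_{j+1}(w')$, where $w'=w0^{2b}$. This call, with all calls nested
in it, is broken off as soon as we see that
\begin{enumerate}
\item[(a)] $\M(w)>2^{-m}|I(w)|$, in which case $w$ is declared {\em closed}; or
\item[(b)] $\M(y)>8\mu(y)$ for some prefix $y$ of $w'$.
\end{enumerate}
When the call is over, and unless $w$ is closed, the other $2^b-1$ nodes $b$
generations below $w$ are appended to the queue. At every new call we advance
the enumeration of $\M$ and test (a) and (b) for all calls in progress. Each
pass through a queue multiplies its measure by at most $1-2^{-b}$. So every
call makes only finitely many direct subcalls.

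The phase runs ${\it Visit}_0$ on its initial strings in turn. Suppose it ends.
Then every path through its nodes meets a closed node, a string $y$ as in (b),
or a node left in the queue of a call that ended without being broken off.
Paths of the second kind have measure at most $\frac18$. Those of the third
kind have measure at most $\sum_{j\ge0}2^{-j-3}=\frac14$, because the arguments
of ${\it Visit}_j$ are pairwise incomparable for each $j$. Hence the minimal
closed nodes have total measure above $\frac12$, and by (a) they satisfy
\begin{equation}\label{eq.closed}
\sum_w\M(w)>2^{-m-2}.
\end{equation}

Points positioned at or below a minimal closed node $w$ lie in $I(w')$. We
abandon these points, whose total length is at most $2^{-b}$. We divide the
other points of the phase into finitely many intervals, each having a common
position $x$, and send each interval as a packet to its own exit of $x$. These
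packets start the next phase. Their strings are incomparable with each other
and with all nodes closed so far. By (\ref{eq.closed}), fewer than $2^{m+2}$
phases can end. So the abandoned length stays below $\frac12$, as required.

Let $\mu$ be the measure of the phase that never ends. It is determined by $m$
and the number of that phase, so $K(\mu)\lea m+K(m)$. A call that is never over
has a subcall that is never over. We obtain an infinite chain of nodes
$w_1,w_1',w_2,w_2',\ldots$, which defines $\omega$. Since (b) never occurs
along it, $d(\omega|\mu)\le3$. Since (a) never occurs along it,
$\varphi(w_j)\ge m-\log a$. By (\ref{eq.packet}),
$\varphi(w_j')\lea K(m)-\log a$.
\end{proof}

\subsection{No Absolute Constant Suffices}

\begin{theorem}\label{theo.noconst}
For every $g$ there is a recursive measure $\mu$ without atoms such that, with
positive $\mu$-probability,
$\Delta(\omega)\ge\Gamma(\omega|\mu)\gea g-K(g)$.
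\end{theorem}

\begin{proof}
The first inequality holds almost surely because $\M/\mu$ converges. For the
second we enumerate packets inside $[0,2^{-g})$ while enumerating the reference
machine $U$. Let $A(x)$ be the union of the cells of the programs that have so
far been seen to produce $x$ (Appendix~\ref{app.A}). These sets grow with time,
they are disjoint for incomparable strings, and $|A(x)|$ tends to $\M(x)$. The
{\em children} of $x$ are the strings $x1^i0$ with $i\ge0$.

We define procedures ${\it Feed}_j$ by induction on $j$. Each receives a packet
$(z,I)$ such that no proper extension of $z$ has been used. If it ends, then
$|A(z)|\ge j|I|/3$, and $I$ has been split into finitely many packets, called
{\em leaves}. Their strings are pairwise incomparable, have $z$ as a prefix,
and have no used proper extensions. ${\it Feed}_0$ ends at once, with the single
leaf $(z,I)$. Suppose ${\it Feed}_j$ is defined.

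\begin{claim}\label{claim.trial}
There is a procedure, called a {\em trial}, that acts on a leaf $(v,J)$ and
ends provided all its calls of ${\it Feed}_j$ end. It splits $J$ into leaves of
length at most $|J|/2$ at proper extensions of $v$, and it marks some proper
extensions of $v$ that are prefixes of these leaves. If $P(x)$ is the total
length of the new leaves below $x$, then:

{\rm (i)} at least a quarter of $J$ lies below marked strings;

{\rm (ii)} if $x$ is marked and $\Km(x)\le-\log P(x)$, then
$\M(x)\ge(\frac j3+\frac12)P(x)$.
\end{claim}

\begin{proof}
A {\em room} of size $\eps$ for $x$ is a cell of length $\eps$ that meets $A(x)$
and meets no $A(y)$ with $y$ incomparable with $x$. At any time it is
decidable whether $x$ has such a room. Marks made inside calls of
${\it Feed}_j$ are ignored in what follows.

We define ${\it Spread}_k(v',\alpha,\sigma)$ for an unused string $v'$ and
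powers of two $\alpha,\sigma\le1$. It cuts consecutive pieces off $J$, sends
them as packets to unused strings with prefix $v'$, and applies ${\it Feed}_j$
to each. There will be computable rationals $\gamma_k>0$ and computable powers
of two $\tau_k(\alpha,\sigma)\le\sigma$ with the following properties.
\begin{enumerate}
\item[(S1)] The length sent lies between $\gamma_k\alpha$ and $\alpha$.
\item[(S2)] The call yields a finite union $Z$ of cells with lengths between
$\tau_k(\alpha,\sigma)$ and $\sigma$. Each of them meets $A(v')$ at the end of
the call. At the start of the call none of them met any $A(y)$ with $y$
incomparable with $v'$.
\item[(S3)] $|Z|\ge ku/4$, where $u$ is the length sent that does not lie below
a marked string.
\end{enumerate}
${\it Spread}_0$ sends one packet of length $\alpha$ to $v'$ and applies
${\it Feed}_j$. Here $Z=\emptyset$, $\gamma_0=1$ and $\tau_0=\sigma$.

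A {\em series} with top size $\sigma$ consists of at most $r$ successive calls
${\it Spread}_k(v_i,\alpha,\sigma_i)$ at pairwise incomparable strings, where
$r$ is fixed in advance, $\sigma_r=\sigma$, and
$\sigma_i=\tau_k(\alpha,\sigma_{i+1})$. The sets $Z_i$ of a series are
disjoint. Indeed, a later cell that meets an earlier one contains it, and this
contradicts (S2).

To define ${\it Spread}_{k+1}(v',\alpha,\sigma)$, put
$\eps=\min\{\sigma,\alpha/2\}$ and $\alpha'=2^{-k}\eps$. Choose $\alpha/(2\eps)$
children of $v'$, and let $P(x)$ denote the length sent below $x$ so far. As
long as some unmarked chosen child $x$ has $P(x)=0$ or has no room of size
$\eps$, take such an $x$. If $P(x)\ge\eps$, mark it. Otherwise call
${\it Spread}_k$ with budget $\alpha'$ at a new child of $x$. All these subcalls
form one series with top size $\eps$ and
$r=\lceil\alpha/(\gamma_k\alpha')\rceil$.

Always $P(x)\le2\eps$. So the loop ends after at most $r$ subcalls, and (S1)
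holds with $\gamma_{k+1}=2^{-k-1}\gamma_k$. At the end each unmarked chosen
child $x$ has a room $Q_x$. Let $Z$ be the union, over these $x$, of $Q_x$ and
the sets $Z_i$ of all subcalls below $x$ except the last one. Then (S2) holds
with $\tau_{k+1}(\alpha,\sigma)=\tau_k(\alpha',\sigma_1)$.

This union is disjoint. Rooms of different children are distinct cells. If
$Q_x$ met a cell of some $Z_i$, it would contain that cell. For a subcall
below another child, this contradicts the definition of a room. For a subcall
below $x$, it would make $Q_x$ a room for $x$ from the end of that subcall
onward, so that the subcall would be the last one below $x$.

Let $u_x\le2\eps$ be the part of $u$ that lies below $x$. Since
$k\alpha'/4\le\eps/2$,
\[
|Z|\ge\sum_{x\ {\rm unmarked}}\Bigl(\eps+\frac k4(u_x-\alpha')\Bigr)
\ge\sum_{x\ {\rm unmarked}}\frac{k+1}4\,u_x=\frac{k+1}4\,u .
\]
This is (S3).

For the trial, choose a power of two $\alpha$ with $|J|/4<\alpha\le|J|/2$, and
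choose $k\ge16/|J|$. Run a series of calls of ${\it Spread}_k$ at children of
$v$, with budget $\alpha$, top size $1$ and $r=\lceil|J|/(\gamma_k\alpha)\rceil$,
until at least half of $J$ has been sent. The rest of $J$ becomes a leaf at one
more child. The sets $Z_i$ are disjoint subsets of $[0,1)$. So at most
$4/k\le|J|/4$ of the length sent is not below a marked string, which proves (i).

When $x$ is marked we have $\eps\le P(x)\le2\eps$ for the corresponding $\eps$.
We also have $|A(x)|\ge jP(x)/3$, because ${\it Feed}_j$ has ended on every
packet sent below $x$. If $\Km(x)\le-\log P(x)$, then $A(x)$ eventually contains
a cell of length $\eps$. This cell never meets $A(y)$ for $y$ incomparable with
$x$. As $x$ had no room when it was marked, the cell did not meet $A(x)$ at that
time. Hence $\M(x)\ge jP(x)/3+\eps$, which proves (ii).
\end{proof}

${\it Feed}_{j+1}(z,I)$ keeps a queue of leaves, initially holding $(z,I)$, and
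repeats the following. It advances the enumeration of $U$, and ends if
$|A(z)|\ge(j+1)|I|/3$. Otherwise it removes the first leaf, runs a trial on it,
and appends the new leaves.

Start ${\it Feed}_{j_0}$, with $j_0=3\cdot2^g+1$, on the empty string and
$[0,2^{-g})$. It cannot end, since $\M\le1$. Let $j$ be least such that some
call ${\it Feed}_{j+1}(z,I)$ never ends. All trials of this call end, so every
leaf in its queue is eventually split. A uniformly random point of $I$ thus
determines an infinite sequence $\omega$. Its distribution $\mu$ is recursive,
because the strings of the leaves eventually exceed every given length. It has
no atoms, because the intervals of the leaves shrink to length zero. For the
strings $x$ marked in these trials, $\mu(x)=P(x)/|I|$.

Call such an $x$ {\em repaired} if $\Km(x)\le-\log P(x)$. Suppose almost every
$\omega$ had a repaired prefix. Summing Claim~\ref{claim.trial}(ii) over the
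minimal repaired strings would give
$\M(z)\ge(\frac j3+\frac12)|I|>(j+1)|I|/3$, and the call would end. So with
positive probability $\omega$ has no repaired prefix. By
Claim~\ref{claim.trial}(i), almost every $\omega$ has infinitely many marked
prefixes. Hence, with positive probability, $\varphi(x)>-\log|I|$ for
infinitely many prefixes $x$.

On the other hand, stretch all packets by the factor $2^g$ and apply
(\ref{eq.packet}) with parameter $g$. Each leaf $(v,J)$ of the queue has
$\mu(v)=|J|/|I|$, and therefore $\varphi(v)\lea-\log|I|-g+K(g)$. Since $\omega$
passes through infinitely many such leaves, the theorem follows.
\end{proof}

\section{Conclusion}

On long typical samples from a recursive source, the shortest program agrees
with the universal Bayesian mixture, and predicts the source, to within about
the logarithm of the complexity of the source. This does not extend to the
lengths of two-part codes, and the prediction bound does not extend to all
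Martin-L\"of random sequences. Two questions remain open. The true growth of
the error lies somewhere between unbounded and logarithmic. Also, our lower
bounds on $\Gamma$ use continuations of unrestricted length, so they do not
exclude a smaller error for continuations of a fixed length.

\appendix

\section{Appendix: Monotone Complexity}\label{app.A}

Strings are binary and logarithms have base two. Two strings are comparable if
one is a prefix of the other. For the standard facts in the appendices see
\cite{SUV}.

Following Levin, a {\em monotone machine} is a recursively enumerable set of
pairs $(p,x)$ in which comparable programs $p$ are paired with comparable
strings $x$. A program {\em produces} the empty string and all prefixes of the
strings paired with it. The {\em cell} of $p$ is the interval
$[0.p,\,0.p+2^{-l(p)})$. Two cells are either nested or disjoint. Fix a
universal machine $U$ that simulates each monotone machine after reading a
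prefix that encodes it. Then $\Km(x)$ is the least length of a program that
produces $x$ on $U$, and $\M(x)$ is the measure of the union of the cells of all
such programs.

To obtain (\ref{eq.packet}), pair $x$ with every program whose cell lies in
$I$. One of these cells has length at least $|I|/4$. Now prepend to the
programs a self-delimiting description of $i$.

If $\omega$ is recursive, then $\Km(\omega_{1:n})$ is bounded. If $\omega$ is
nonrecursive, then $\M(\omega_{1:n})\to0$.

\section{Appendix: Universal Distribution and Predictors}\label{app.B}

A real function is {\em enumerable} if it can be recursively approximated from
below. A {\em semimeasure} is a function $\rho\ge0$ on strings that is at most
one on the empty string and satisfies $\rho(x)\ge\rho(x0)+\rho(x1)$. We write
$\rho(y|x)=\rho(xy)/\rho(x)$. The function $\M$ is an enumerable semimeasure,
and $\M\ge2^{-K(i)-O(1)}\rho$ if $\rho$ is an enumerable semimeasure with index
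$i$. The same holds relative to $0'$ for the relativized version $\M'$. For a
recursive probability measure $\mu$, $K(\mu)$ is the least prefix complexity of
an algorithm that computes $\mu(x)$ to any given precision.

The predictor $\pi_e$ is the $e$th partial recursive function, restricted to
those $x$ at all of whose prefixes it returns admissible values. The sum
$\sum_ew_e\pi_e$, with undefined terms counted as zero, is an enumerable
semimeasure.

For every recursive measure $\mu$ there is a total $\pi_e$ with $\mu\le4\pi_e$
and $K(e)\lea K(\mu)$. To see this, average $\mu$ with the uniform measure. The
average has positive recursive conditional probabilities. At each string of
length $n$, choose rational conditional probabilities that are at least
$1-2^{-n-2}$ times these. The product of all these factors is at least
$\frac12$. The index $e$ can be taken to be an injective recursive function of
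the algorithm for $\mu$, so distinct measures receive distinct indices.

\section{Appendix: Randomness Deficiency}\label{app.C}

For a recursive measure $\mu$ put
\[
d(\omega|\mu)=\sup_{n\ge0}\log\frac{\M(\omega_{1:n})}{\mu(\omega_{1:n})},
\qquad
d'(\omega|\mu)=\sup_{n\ge0}\log\frac{\M'(\omega_{1:n})}{\mu(\omega_{1:n})} .
\]
Both are nonnegative, $d\lea d'$, and each exceeds $r$ with $\mu$-probability at
most $2^{-r}$. The sequence $\omega$ is Martin-L\"of random for $\mu$ iff $d$ is
finite, and random relative to $0'$ iff $d'$ is finite. We use three further
known results.

First, for all $x$ and $y$ with $\mu(xy)>0$ we have \cite[Theorem 4]{CHS}
\begin{equation}\label{eq.CHS}
\log\frac{\M(x)}{\mu(x)}-\log\frac{\M(xy)}{\mu(xy)}
\lea K(\mu)+K\Bigl(\Bigl\lceil\log\frac{\M(x)}{\mu(x)}\Bigr\rceil\Bigr).
\end{equation}

Second, if $d'(\omega|\mu)$ is finite, then $\M(\omega_{1:n})/\mu(\omega_{1:n})$
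converges \cite[Proposition 4]{No}. This is Doob's convergence theorem, made
effective relative to $0'$. By (\ref{eq.old}) the limit is positive and finite.

Third, for $\mu$-almost every $\omega$,
\begin{equation}\label{eq.BD}
\sup_y\bigl|\M(y|\omega_{1:n})-\mu(y|\omega_{1:n})\bigr|\to0 .
\end{equation}
Indeed, if finite outputs are padded with a third symbol, then $\M$ becomes a
probability measure with respect to which $\mu$ is absolutely continuous. By
the theorem of Blackwell and Dubins \cite{BD}, the conditional distributions of
the future under the two measures then merge in total variation,
$\mu$-almost surely.

\end{document}
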